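\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{God's number for sliding puzzles with obstacles is $\Pi_2^p$-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
God's number of a sliding puzzle is the number of moves that an optimal solver needs in the worst case. Demaine and Rudoy ended their proof of NP-hardness for the $(n^2-1)$-puzzle by asking for this number. We study the complexity of computing it when some cells of the board are blocked, so that the labeled squares and the single hole occupy a connected region, not necessarily simply connected, that is given as input. We prove that deciding whether God's number of such a board is at most $k$ is $\Pi_2^p$-complete. For every fixed $\varepsilon>0$, the problem stays $\Pi_2^p$-hard when an additive error of $|B|^{2-\varepsilon}$ is allowed, where $|B|$ is the number of unblocked cells. Unless the polynomial hierarchy collapses, finding the worst case of a board is therefore harder than solving a given scramble optimally.
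\end{abstract}

\section{Introduction}

In the $(n^2-1)$-puzzle, the cells of an $n\times n$ board hold $n^2-1$ labeled squares and one hole, and a move slides a square into the hole from an adjacent cell. Ratner and Warmuth \cite{RW} proved that it is NP-complete to decide whether two given configurations are at most $k$ moves apart. Demaine and Rudoy \cite{DR} found a short proof using rectilinear Steiner trees, and closed by asking for the worst-case number of moves, usually called \emph{God's number}. This number is $80$ for $n=4$ \cite{ZRAM} and $\Theta(n^3)$ in general \cite{Parberry}, which Zhong \cite{Zhong} sharpened to $n^3+O(n^{2.75})$. The leading term comes from the simplest lower bound, the largest possible sum of the distances between the squares and their targets.

We ask whether the hardness of individual scrambles carries over to the worst case. For this question the shape of the board has to vary. There are only polynomially many rectangles of at most a given area, each with polynomially many relevant values of $k$, and a sparse language is not NP-hard unless $\mathrm{P}=\mathrm{NP}$ \cite{Mahaney}. So we allow obstacles. A \emph{board} is a finite connected set $B$ of grid cells, listed cell by cell, and a configuration places $|B|-1$ labeled squares on it. Let $\gamma(B)$ be the largest distance, in moves, between two configurations that are reachable from each other.

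\begin{problem}
The input to the \emph{God's number problem} is a board $B$ and an integer $k$. The question is whether $\gamma(B)\le k$.
\end{problem}

\begin{theorem}\label{thm:main}
The God's number problem is $\Pi_2^p$-complete. For every fixed $\varepsilon>0$, it is $\Pi_2^p$-hard even to distinguish $\gamma(B)\le k$ from $\gamma(B)>k+|B|^{2-\varepsilon}$.
\end{theorem}

We know of no earlier proof that this problem is even NP-hard, on grid boards or on arbitrary graphs.\footnote{The name God's number is also used for the distance from one given start, as in \cite{Adams}. The NP-completeness result for the $(n^2-1)$-puzzle quoted there concerns that distance.} The closest results concern other diameters. For permutation groups with arbitrary generators and a unary bound, the diameter problem was shown NP-hard by Even and Goldreich \cite{EG} and $\Pi_2^p$-complete by Lohrey and Rosowski \cite{LR}. With a binary bound it is PSPACE-complete \cite{LT}. Wulf \cite{Wulf}, building on N\"obel and Steiner \cite{NS}, proved $\Pi_2^p$-completeness for bipartite perfect matching polytopes, and Dorfer \cite{Dorfer} proved it for flip graphs of odd matchings. In our setting the reduction chooses only a shape in the plane. On the boards we construct, every even permutation of the squares is reachable, so no square is tied to a gadget. We reduce from the following problem, which is $\Pi_2^p$-complete \cite{Stockmeyer,Wrathall}.

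\begin{problem}
The input to \emph{$\forall\exists$-3SAT} is a formula $\Phi=\forall x_1\cdots\forall x_p\,\exists y_1\cdots\exists y_{p'}\,\varphi$ with $\varphi$ in 3-CNF. The question is whether $\Phi$ is true.
\end{problem}

Our board consists of large rooms joined by long corridors of width one. The solver carries squares from room to room by running the hole many times around a circuit. This fails if the circuit uses a corridor in both directions, because the second pass undoes the first. We arrange that the scrambles of greatest total distance correspond to the assignments of the universal variables, and that a usable circuit of shortest routes corresponds to a satisfying extension. Then $\Phi$ is true exactly when the sum-of-distances bound on $\gamma(B)$ is nearly tight.

From \cite{DR} we take the ideas of scaling the board until local work is negligible, and of retracing the path of the hole after a local permutation. Opposing traffic in narrow passages also appears in hardness proofs for path finding with many holes \cite{GH}. Extracting one well-behaved circuit from a long, nearly optimal solution is in the spirit of \cite{NS,Wulf}.

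\section{Reduction}

We turn $\Phi$ into a planar network, and then turn the network into a board.

A \emph{network} is a connected graph with positive integer edge lengths $w(e)$ and a set $T$ of \emph{terminals}. Write $d$ for its distance function. For a permutation $\pi$ of $T$, let
\[
W(\pi)=\sum_{a\in T}d(a,\pi(a)),\qquad W^*=\max_\pi W(\pi),
\]
and call $\pi$ \emph{farthest} if $W(\pi)=W^*$. A \emph{routing} of $\pi$ consists of a simple path $P_a$ from $a$ to $\pi(a)$ for each $a\in T$. Its length is the sum of the lengths of these paths. It is \emph{one-way} if no two paths $P_a,P_b$ with $a$ and $b$ in the same cycle of $\pi$ traverse an edge in opposite directions.

\subsection{The network}

Let $\varphi$ have $c$ clauses, and assume $p,c\ge1$. Put $g=2(p+c)+1$ and $r=(g-3)/2$.

\paragraph{Step 1: a star polygon.}
The graph $G_0$ has vertices $(\theta,h)$, where $\theta\in\mathbb Z_{2g}$, $0\le h\le r$, and $\theta+h$ is even. It has edges from $(\theta,h)$ to $(\theta\pm1,h+1)$ for $h<r$, and \emph{ring edges} from $(\theta,r)$ to $(\theta+2,r)$. Treating $\theta$ as an angle draws $G_0$ on an annulus without crossings. The vertices with $h=0$ are the \emph{tips} $z_i=(i(g-1),0)$, for $i\in\mathbb Z_g$. The \emph{chord} $C_i$ is the following path with $g-2$ edges from $z_i=(\theta,0)$ to $z_{i+1}$:
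\[
(\theta,0),(\theta+1,1),\dots,(\theta+r,r),\ (\theta+r+2,r),(\theta+r+3,r-1),\dots,(\theta+g-1,0).
\]
We call this direction \emph{forward}. Tips or chords are \emph{consecutive} if their indices differ by one.

The chords partition the edges, and each vertex lies on the ascending half of one chord and the descending half of another. The ascending half of the chord starting at $\theta$ meets the descending half of the chord starting at $\theta'$ at level $h$ exactly when $\theta-\theta'\equiv g-1-2h \pmod{2g}$. The numbers $\pm(g-1-2h)$ list each nonzero even residue once. Hence any two chords have exactly one common vertex. For consecutive chords this vertex is a tip. Any other two chords \emph{cross} there: their edges alternate around the vertex.

Assign the $p$ universal variables and the $c$ clauses bijectively to $C_1,C_3,\dots,C_{g-2}$, and call these \emph{variable chords} and \emph{clause chords}. No two of them are consecutive, so every two of them cross.

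\paragraph{Step 2: strands.}
Replace each chord by four parallel \emph{strands}, numbered $1$ to $4$ from one side to the other. Each edge of $G_0$ becomes four \emph{long} edges of length $\Lambda$. Each crossing becomes a grid of $4\times4$ vertices whose edges have length $1$. The eight strands at the tip $z_i$ end in a common vertex $a_i$.

Label the strands of each clause chord with the literals of its clause, using every literal at least once. Modify the chord $C_i$ of each universal variable $x$ as follows; see Figure~\ref{fig:gadgets}.
\begin{itemize}
\item Let strands $1$ and $2$ start at a new vertex $b_i$, joined to $a_i$ by one edge of length $1$.
\item Let strands $2$, $3$ and $4$ end at a new vertex $b_{i+1}$, joined to $a_{i+1}$ by two parallel edges of length $1$.
\item Add $1$ to the length of the last edge of strand $1$.
\item Label strand $2$ with $x$, and strands $3$ and $4$ with $\neg x$.
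\end{itemize}
All other strands have no label. The new edges are \emph{links}, and $a_i$ and (if it exists) $b_i$ are the \emph{ports} of the tip $z_i$. Each new vertex takes edges that are consecutive around the old one, so the resulting graph $G_1$ is planar. Let $\sigma$ be $p$ plus the number of grid edges and links, and set $\Lambda=2g\sigma+1$.

\begin{figure}[htb]
\centering
\begin{tikzpicture}[>=stealth,dot/.style={circle,fill,inner sep=1.6pt},font=\small]
\node[dot,label=above:$b_i$] (b) at (0,1.5) {};
\node[dot,label=below:$a_i$] (a) at (0,0) {};
\node[dot,label=above:$a_{i+1}$] (A) at (5,1.5) {};
\node[dot,label=below:$b_{i+1}$] (B) at (5,0) {};
\draw (b) -- (1,1.8) -- node[above] {$1$} (4,1.8) -- (A);
\draw (b) -- (1,1.1) -- node[above] {$2\colon x$} (4,1.1) -- (B);
\draw (a) -- (1,0.4) -- node[above] {$3\colon \neg x$} (4,0.4) -- (B);
\draw (a) -- (1,-0.3) -- node[above] {$4\colon \neg x$} (4,-0.3) -- (B);
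\draw (a) -- (b);
\draw (A) to[bend left=18] (B);
\draw (A) to[bend right=18] (B);
\draw[dashed] (-1,0) node[left] {$C_{i-1}$} -- (a);
\draw[dashed] (A) -- (6,1.5) node[right] {$C_{i+1}$};
\node[dot,label=above:$v'$] (v) at (9.2,0.75) {};
\node[dot,label=above:$v''$] (V) at (10.5,0.75) {};
\draw[very thick] (v) -- (V);
\draw[->] (8.2,1.5) node[left] {$S$} -- (v);
\draw[->] (V) -- (11.5,0) node[right] {$S$};
\draw[->] (11.5,1.5) node[right] {$S'$} -- (V);
\draw[->] (v) -- (8.2,0) node[left] {$S'$};
\end{tikzpicture}
\caption{Left: a variable chord, without the strands that cross it. Right: a conflict edge.}
\label{fig:gadgets}
\end{figure}

\paragraph{Step 3: conflicts.}
Let $\nu$ be the number of grid vertices at which two strands with complementary labels cross. Multiply all lengths by $M=4\nu+3$. At each such vertex $v$, with strands $S$ and $S'$ directed forward, the incoming edge of $S$ and the outgoing edge of $S'$ are consecutive around $v$. Split $v$ into a vertex $v'$ with these two edges and a vertex $v''$ with the other two. Join $v'$ to $v''$ by a \emph{conflict edge} of length $2$, and shorten each of the four old edges by $1$. The resulting graph $G_2$ is planar. Splitting does not change the length of any strand, and $S$ and $S'$ now traverse their conflict edge in opposite directions.

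\paragraph{Step 4: terminals and detours.}
Make the following changes in order. Each preserves planarity.
\begin{enumerate}
\item[(a)] For each port, add a terminal joined to it by two parallel edges of length $1$.
\item[(b)] Let $E$ be the current edge set. Multiply all lengths by $M'=|T|\,|E|$, and then give every edge a parallel \emph{twin} that is longer by $1$.
\item[(c)] Subdivide every edge into two edges, each as long as the original. The graph is now simple. Extend it to a maximal planar graph by adding edges longer than all the existing edges together.
\end{enumerate}
The result is a simple $2$-connected planar network $G$. Let $m$ be its total edge length. Then $m$ bounds the numbers of vertices and edges and the length of every simple path, and $W^*\le m^2$. By repeating a clause, we may assume that $m$ exceeds any absolute constant we need.

\subsection{The board}

Assume $\varepsilon\le1$, let $q=\max\{20,\lceil 9/\varepsilon\rceil\}$, and put
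\[
\rho=m^q,\qquad N=\rho^2,\qquad \ell=N/m^{10}.
\]
Rooms will hold about $N$ squares, and one unit of length in $G$ will become about $\ell$ cells. We will often use the inequalities
\begin{equation}\label{eq:scales}
m^{10}\rho\le\ell\qquad\text{and}\qquad N\rho\le\ell^2 .
\end{equation}
All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

Every simple $2$-connected planar graph has a \emph{visibility representation}, which can be found in polynomial time \cite{TT}. In it, the vertices are disjoint horizontal segments, and each edge is a vertical segment that joins the segments of its endpoints and meets no other vertex segment. The coordinates are integers of size $O(m)$. Take such a representation of $G$ and scale it by $10\rho$.

Replace each vertex segment $[\xi_1,\xi_2]\times\{\eta\}$ by the \emph{box} of cells $[\xi_1-\rho,\xi_2+\rho]\times[\eta,\eta+H-1]$. Its width $A$ is more than $2\rho$ and is $O(m\rho)$. For a nonterminal, take $H=3$. For a terminal, take $H=\lceil N/A\rceil+3\le\rho$, call the box a \emph{room}, and designate any $N$ of its cells as its \emph{core}. Every box has between $3A$ and $4A$ cells that are not core cells.

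Replace each edge $e$ by a \emph{corridor}, initially the column of cells between its two boxes. This column has $O(m\rho)$ cells, which is fewer than $\ell$. We lengthen it by teeth. A tooth goes $j\le\rho$ steps right, two up, $j$ left and two up, so it takes four rows and adds $2j$ cells. There is space for $\rho$ teeth between heights $2\rho$ and $6\rho$ above the lower vertex segment, where they touch no box and no other corridor. Since $m\ell+1\le2\rho^2$, we can give the corridor
\[
L_e\in\{\ell w(e),\ \ell w(e)+1\}
\]
cells. Each corridor cell has exactly two neighbors on the board. The box cell adjacent to an end of a corridor is a \emph{door}. Different corridors have different doors.

The board $B$ is the union of the boxes and the corridors. Let $Z$ be the number of its cells that are not core cells. By \eqref{eq:scales}, $Z=O(m\ell)$, and any two cells are joined by a path of length $O(m\ell)$ that enters each box at most once. The bound on the number of moves is
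\[
k=N\ell W^*+N\ell/m^4 .
\]

\section{Polynomial time}\label{sec:poly}

The graph $G$ has $O(g^2)$ vertices and edges, and $\Lambda$, $M$ and $M'$ are polynomial in $g$. Thus $m$ is polynomial in the size of $\Phi$. Because $q$ is fixed, so is $|B|\le mN+Z\le 2mN$. The number $W^*$ is the value of an assignment problem. Hence $(B,k)$ can be computed in polynomial time.

For membership in $\Pi_2^p$, we use a theorem of Kornhauser, Miller and Spirakis \cite{KMS}: there is a constant $K$ such that, for the sliding puzzle on any graph with $n$ vertices, mutually reachable configurations are at most $Kn^3$ moves apart. So $\gamma(B)\le k$ if and only if, for every configuration and every sequence of at most $K|B|^3$ moves from it, there is a sequence of at most $\min\{k,K|B|^3\}$ moves with the same result.

\section{Formula $\leftrightarrow$ one-way routings}

We first find the shortest paths that matter, and then the farthest permutations.

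\begin{lemma}\label{lem:star}
In $G_0$, the chord $C_i$ is the only walk from $z_i$ to $z_{i+1}$ with at most $g-2$ edges. Tips that are not consecutive are joined by a path with at most $g-3$ edges.
\end{lemma}

\begin{proof}
The angles of $z_i$ and $z_{i+1}$ are at circular distance $g-1$, so a walk between them without ring edges has at least $g-1$ edges. A walk with a ring edge has at least $2r+1=g-2$ edges. If it has exactly that many, then it has one ring edge and changes the angle by at most $g-1$ in absolute value. The change is congruent to $g-1$ modulo $2g$, so every step increases the angle, and the walk is $C_i$. Tips that are not consecutive are at circular distance at most $g-3$, and a zigzag between levels $0$ and $1$ joins them.
\end{proof}

If two tips are at distance $\delta$ in $G_0$, then the distance in $G_1$ between a port of one and a port of the other lies in $[\delta\Lambda,\delta\Lambda+\sigma]$. Since $\sigma<\Lambda$, a shortest path from a port of $z_i$ to a port of $z_{i+1}$ has exactly $g-2$ long edges. By Lemma~\ref{lem:star}, it runs along $C_i$. In each of the $g-3$ grids on its way it uses at least three edges, and more if it changes strands. Define the \emph{excess} of the two ports to be their distance minus $(g-2)\Lambda+3(g-3)$.

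If $C_i$ is not a variable chord, the shortest paths therefore consist of any one strand, together with a link at each end that is a $b$-port. The excess is the number of such ends. If $C_i$ is a variable chord, a path arriving at $a_{i+1}$ must pay one unit, for a link or for the last edge of strand $1$. A shortest path pays nothing else, which gives the following complete list.
\begin{center}
\begin{tabular}{llcl}
from & to & excess & shortest paths\\ \hline
$b_i$ & $b_{i+1}$ & $0$ & strand $2$\\
$a_i$ & $b_{i+1}$ & $0$ & strand $3$ or $4$\\
$b_i$ & $a_{i+1}$ & $1$ & strand $1$, or strand $2$ followed by a link\\
$a_i$ & $a_{i+1}$ & $1$ & strand $3$ or $4$, followed by a link
\end{tabular}
\end{center}

For an assignment $\alpha$ of the universal variables, define a permutation $\pi_\alpha$ of the ports. Start with the cycle $a_0\to a_1\to\dots\to a_{g-1}\to a_0$. For the chord $C_i$ of each variable $x$, replace the two entries $a_i\to a_{i+1}$ by
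\[
\begin{cases}
b_i\to b_{i+1}, & \text{if $\alpha(x)$ is true,}\\
b_i\to a_{i+1}\to a_i\to b_{i+1}, & \text{if $\alpha(x)$ is false.}
\end{cases}
\]
This gives the \emph{main cycle} of $\pi_\alpha$. In the first case, $a_i$ and $a_{i+1}$ form a separate $2$-cycle.

\begin{lemma}\label{lem:farthest}
With the ports as terminals, the farthest permutations of $G_1$ are exactly the permutations $\pi_\alpha$ and their inverses.
\end{lemma}

\begin{proof}
There are at most $2g$ ports and $\Lambda>2g\sigma$. Hence, by Lemma~\ref{lem:star}, a permutation that sends every port to a consecutive tip has larger $W$ than any permutation that does not. Each $\pi_\alpha$ is of the first kind. It remains to maximize the total excess over permutations $\pi$ of that kind.

Let $f_i$ and $f_i'$ count the pairs $(a,\pi(a))$ that go forward and backward along $C_i$. Let $\chi_i$ be $1$ for a variable chord and $0$ otherwise. The tip $z_i$ has $1+\chi_{i-1}+\chi_i$ ports, so
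\[
(f_{i-1}+f'_{i-1})+(f_i+f'_i)=2(1+\chi_{i-1}+\chi_i)\qquad(i\in\mathbb Z_g).
\]
Because $g$ is odd, the only solution is $f_i+f'_i=1+2\chi_i$. Each tip sends as many pairs as it receives, so $f_i-f'_i$ is independent of $i$, and $\chi_0=0$ shows that it is $\pm1$. Replacing $\pi$ by its inverse if necessary, assume it is $1$. Then each variable chord carries two forward pairs and one backward pair, and every other chord carries one forward pair.

Every unit of excess arises at a port of some variable chord $C_i$. Its two forward pairs end at $a_{i+1}$ and $b_{i+1}$, and contribute exactly $1$ together. There is one further unit for each of the following events:
\begin{itemize}
\item the pair on $C_{i-1}$ ends at $b_i$;
\item the pair on $C_{i+1}$ starts at $b_{i+1}$;
\item the backward pair on $C_i$ starts at $a_{i+1}$.
\end{itemize}
So the total excess is at most $4p$, with equality exactly when all these events occur for every variable chord. In that case the backward pair is $a_{i+1}\to a_i$, and the only freedom is how to match $\{a_i,b_i\}$ to $\{a_{i+1},b_{i+1}\}$. The two matchings are the two cases in the definition of $\pi_\alpha$.
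\end{proof}

These facts survive Steps 3 and 4. A simple path of length $\lambda$ between ports of $G_1$ lifts to a path of length at most $M\lambda$ in $G_2$, with equality for the shortest paths described above. Conversely, contracting the conflict edges turns a simple path between ports of $G_2$ into a walk of some length $\lambda$ in $G_1$. This walk passes each split vertex at most twice, and each passage saves at most $2$, so the path has length at least $M\lambda-4\nu>M(\lambda-1)$. Thus, between ports of consecutive tips, the distances are multiplied by exactly $M$ and the shortest paths are the lifts of the old ones. All other distances between ports are multiplied by at most $M$. So the farthest permutations do not change.

Now identify each terminal with its port. Step 4(a) adds $2$ to the distance between distinct terminals. This keeps the same farthest permutations, because they have no fixed points. Steps 4(b) and 4(c) only scale distances, since no shortest path between terminals uses a twin or an edge added to make the graph maximal planar. In particular,
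\begin{equation}\label{eq:deadend}
\text{no shortest path between two terminals of $G$ passes through a third.}
\end{equation}

\begin{lemma}\label{lem:sat}
In $G$, the permutation $\pi_\alpha$ has a one-way routing by shortest paths if and only if $\alpha$ extends to a satisfying assignment of $\varphi$.
\end{lemma}

\begin{proof}
Take a one-way routing by shortest paths. The main cycle traverses one strand of every clause chord forward. By the table, it also traverses forward a strand labeled $x$ on the chord of each true variable $x$, and a strand labeled $\neg x$ on the chord of each false one. Any two of these strands cross. If their labels were complementary, they would traverse a conflict edge in opposite directions. So the labels are consistent, they include the literals of $\alpha$, and they include a literal of every clause.

Conversely, take a satisfying extension. On a clause chord, use a strand with a true label, and on an unassigned chord use any strand. On the chord of a true variable, use strand $2$ for the main cycle, and strands $3$ and $4$ for the two directions of the $2$-cycle. On the chord of a false variable, use strand $1$ forward, strand $4$ backward and strand $3$ forward. The main cycle uses no strand twice and no strand with a false label, so it uses no conflict edge twice. It uses each single link once. Each cycle passes between the ends of a double link, or between a terminal and its port, at most twice, and it can take a different parallel edge each time. So the paths of each cycle are edge-disjoint.
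\end{proof}

\begin{lemma}\label{lem:all}
If $\Phi$ is true, then every permutation of $T$ has a one-way routing in $G$ of length at most $W^*$.
\end{lemma}

\begin{proof}
For farthest permutations, use Lemmas~\ref{lem:farthest} and~\ref{lem:sat}, reversing all paths for the inverses. For any other $\pi$, work in the network after Step 4(b), where $W(\pi)\le W^*-M'$. Take a routing by shortest paths and orient the edges of $E$ arbitrarily. Whenever a path traverses an edge against its orientation, use the twin instead. The new routing is one-way, and it is longer by at most $|T|\,|E|=M'$. Step 4(c) doubles both its length and $W^*$.
\end{proof}

\section{True formula $\to$ small God's number}\label{sec:upper}

Let $e=uv$ be an edge of $G$. In a \emph{push from $u$ to $v$}, the hole walks through the corridor of $e$ from the door of $v$ to the door of $u$. This takes $L_e+1$ moves. The square on the door of $u$ enters the corridor, the squares in the corridor advance by one cell, and the last of them comes out into $v$. So the hole enters a box by a push out of that box, and the square to be pushed has to be placed on the door during the previous visit of the hole.

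We need two tools, which hold whether or not $\Phi$ is true. The first is standard; compare \cite{Parberry}.

\begin{lemma}\label{lem:box}
If the hole is in a box, then either of the following can be done in $O(m\rho)$ moves within that box.
\begin{enumerate}
\item[(i)] Bring a chosen square of the box to a chosen cell, and the hole to another chosen cell.
\item[(ii)] Cycle three chosen squares of the box, leaving the hole and all other squares in place.
\end{enumerate}
\end{lemma}

\begin{proof}
Deleting one cell from the box increases distances between the others by at most $2$. So once the hole has reached a square, it can lead that square along a path at a cost of $O(1)$ moves per step. This gives (i). For (ii), lead the three squares in turn to the first three cells of the bottom row, going around those already placed, as in the usual method of solving the puzzle. Bring the hole into the $3\times3$ corner that contains them. A $3$-cycle is even, so it can be performed in that corner in $O(1)$ moves. Then retrace the earlier path of the hole.
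\end{proof}

\begin{lemma}\label{lem:gather}
Suppose the hole is in a room, and let $X$ be a set of at most $N$ squares anywhere on the board. Any even permutation of $X$ can be performed, leaving the hole and all other squares in place, in $O(m^3\ell(|X|+\ell))$ moves.
\end{lemma}

\begin{proof}
Let $a$ be the room. We first gather $X$ in $a$. Take a simple cycle of $G$ through $a$, orient it, and run the hole around it backward repeatedly. At each visit to a box, including the initial visit to $a$, use Lemma~\ref{lem:box}(i) to load the outgoing door. In $a$, load a square outside $X$. Elsewhere, load a square of $X$ if the box has one. One round costs $O(m\ell)$ moves.

No square of $X$ leaves $a$. Once the part of the cycle strictly between $a$ and a later box is free of $X$, that box becomes free within $|X|+1$ rounds, and the next corridor $e$ within $L_e$ more. Hence after $O(m(|X|+\ell))$ rounds, the whole cycle outside $a$ is free of $X$, and nothing off the cycle has moved. Because $G$ is $2$-connected, every edge lies on a simple cycle through $a$. So at most $m$ cycles suffice to gather $X$.

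Now perform the permutation as a product of at most $|X|$ $3$-cycles, using Lemma~\ref{lem:box}(ii). Finally, retrace the path that the hole took while gathering.
\end{proof}

Suppose now that $\Phi$ is true, and let $t$ be reachable from $s$. We first carry almost every square to its target room, and then repair what is left.

\paragraph{Tickets.}
Consider the matrix whose $(a,b)$ entry counts the squares that lie on the core of $a$ in $s$ and on the core of $b$ in $t$. It counts all but at most $2Z$ squares. Its row and column sums are at most $N$, and we increase entries until all these sums equal $N$. By Hall's theorem, we can then repeatedly subtract a multiple of a permutation matrix so as to make a positive entry zero. This writes the matrix as a combination of at most $m^2$ permutations $\pi_j$, with positive integer coefficients $\mu_j$ of sum $N$.

We can therefore give each counted square its own \emph{ticket} $(j,a,i)$, where $a$ is its starting room, $\pi_j(a)$ is its target room, and $1\le i\le\mu_j$. Some tickets may have no holder. For each $\pi_j$, fix a routing as in Lemma~\ref{lem:all}.

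\paragraph{Runs.}
For each $j$ and each cycle of $\pi_j$ of length at least two, we make one \emph{run}. The paths $P_a$ of the cycle form a closed walk. Bring the hole to a box on this walk, and run it backward around the walk repeatedly. Each round has one push for every pair $(a,e)$ with $e\in P_a$; call this push the \emph{slot} $(a,e)$. The slots are filled according to the following schedule.
\begin{itemize}
\item Ticket $(j,a,i)$ takes the slot of the first edge of $P_a$ in round $i+1$.
\item If it comes out of a corridor at an inner vertex of $P_a$ in round $\tau$, it takes the slot of the next edge of $P_a$ in round $\tau+2$.
\item Every slot that no ticket holder takes is filled by a square without a ticket.
\end{itemize}
We make no attempt to control the pushes made on the way to a run, or the first push out of each box during a run. A square removed from a room in this way forfeits its ticket. There are at most $m^3$ runs, so $O(m^4)$ tickets are forfeited in all.

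We check that the schedule can be followed. The routing is one-way, so each corridor is pushed in only one direction during the run, with the same pattern in every round. The number of rounds that a square spends in corridor $e$ thus depends only on its slot, and is at most $L_e$. It follows that ticket $(j,a,i)$ repeats the schedule of $(j,a,1)$ with a delay of $i-1$ rounds. In particular, no two tickets ask for the same push, at most three tickets of each path wait at an inner vertex at one time, and all tickets arrive within $\mu_j+O(m\ell)$ rounds. The run ends then.

During a run, the $i$th arrival in a room is scheduled no earlier than the round of the $i$th departure from it. So a room holds at most $N$ ticket holders between runs and at most $N+1+3m$ during a run, and any other box holds at most $3m$. Every box has more than $6\rho$ cells that are not core cells, so it always contains a square without a ticket.

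At each visit to a box, the hole uses Lemma~\ref{lem:box}(i) to load the door for the next push out of that box, and to reach the door by which it leaves. These two doors differ because the routing is one-way. The required square is present at that visit: if it arrives in round $\tau$, then the hole enters the box again in round $\tau+1$, before the push in round $\tau+2$.

A slot $(a,e)$ costs $\ell w(e)+O(m\rho)$ moves, including the loading. The routing of $\pi_j$ has at most $m^2$ slots and length at most $W^*\le m^2$. Traveling to a run costs $O(m\ell)$ moves. By \eqref{eq:scales}, all the runs together cost at most
\[
\bigl(N+O(m^3\ell)\bigr)\bigl(\ell W^*+O(m^3\rho)\bigr)+O(m^4\ell)=N\ell W^*+O(m^5\ell^2)
\]
moves. Afterward, all but $2Z+O(m^4)=O(m\ell)$ squares lie in the same room as in $t$.

\paragraph{Repair.}
The \emph{inside} of a room consists of its cells other than the doors. In both the current configuration and $t$, move the hole to the same inside cell of one room. This takes $O(m\ell)$ moves and gives configurations $s'$ and $t'$. They are mutually reachable, and closed walks in the grid have even length, so they differ by an even permutation.

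Let $X$ consist of the squares that do not lie inside the same room in both $s'$ and $t'$, together with two further squares from the inside of each room. Then $|X|=O(m\ell)$, which is less than $N$. By permuting $X$, we can turn $s'$ into a configuration $s''$ that has the same set of squares as $t'$ inside each room and agrees with $t'$ everywhere else. Using the two further squares, we can also make $s''$ and $t'$ differ by an even permutation inside each room. The permutation from $s'$ to $s''$ is then even, and Lemma~\ref{lem:gather} performs it in $O(m^4\ell^2)$ moves.

For each room in turn, walk the hole until it first lies in that room, sort the inside by $O(N)$ applications of Lemma~\ref{lem:box}(ii), and walk back the same way. This reaches $t'$ in $O(m^2N\rho+m^2\ell)=O(m^2\ell^2)$ moves, and $t$ is $O(m\ell)$ moves further. Altogether,
\[
\gamma(B)\le N\ell W^*+O(m^5\ell^2)=N\ell W^*+O(N\ell/m^5)\le k .
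\]

\section{Small God's number $\to$ true formula}\label{sec:lower}

Suppose that $\gamma(B)\le k+N\ell/m^4$. Fix an assignment $\alpha$ and let $\pi=\pi_\alpha$. We will find a one-way routing of $\pi$ by shortest paths. By Lemma~\ref{lem:sat}, this proves that $\Phi$ is true.

Let $s$ be a configuration with the hole in a room but not on its core. Call the squares on the cores \emph{travelers}. Form $t$ by placing the travelers of each room $a$ on the core of $\pi(a)$, ordered so that the whole permutation is even. By Lemma~\ref{lem:gather}, any three squares can be cycled, so $t$ is reachable from $s$.

Consider a shortest solution from $s$ to $t$. The hole starts and ends in a room and never undoes its last move, so each of its visits to a corridor is a complete push. Give a push along $e$ the weight $w(e)$, and write the total weight of all pushes as $NW^*+\Delta$. A push takes at least $\ell w(e)$ moves, so
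\[
\Delta\le 2N/m^4 .
\]

A square \emph{traverses} a corridor if it enters at one end and next leaves at the other. The push by which it enters \emph{starts} the traversal, and a push starts at most one traversal. The traversals of a traveler from $a$ form a walk in $G$ from $a$ to $\pi(a)$. Call the traveler \emph{direct} if this walk is a shortest path. Since $W(\pi)=W^*$ and lengths are integers, at most $\Delta$ travelers are not direct.

Call a push \emph{useful} if it starts a traversal by a direct traveler, and \emph{wasted} otherwise. Distances in $G$ are at most $m$, so the useful pushes have total weight at least $NW^*-m\Delta$. Hence at most $(m+1)\Delta=O(m^7\ell)$ pushes are wasted. Cut the sequence of pushes into $O(m^7)$ intervals, called \emph{windows}, each containing fewer than $\ell$ wasted pushes.

\begin{lemma}\label{lem:window}
No window contains two complete traversals of one corridor in opposite directions.
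\end{lemma}

\begin{proof}
Suppose a window contains two such traversals of $e=uv$. Squares cannot pass each other in a corridor, so one traversal ends before the other starts. Say the first goes from $u$ to $v$. Let $\tau_0$ be the moment just before the first starts, and $\tau_1$ the moment just after the second ends.

Let $F(\tau)$ be the number of pushes from $u$ to $v$ up to time $\tau$, minus the number from $v$ to $u$. Number the cells of the corridor $1,\dots,L_e$ from $u$ to $v$. While a square stays in the corridor, its position minus $F$ is the same after every push. So $F$ rises by $L_e+1$ over the first traversal and falls by $L_e+1$ over the second. If $\tau$ maximizes $F$ on $[\tau_0,\tau_1]$, then
\[
F(\tau)-F(\tau_0)>L_e\qquad\text{and}\qquad F(\tau)-F(\tau_1)>L_e .
\]
Consider the $L_e$ squares in the corridor at time $\tau$. By these inequalities, each entered after $\tau_0$ and leaves by $\tau_1$. By the maximality of $F(\tau)$, each entered from $u$ and leaves into $u$. The pushes by which they entered start no traversal. These are $L_e\ge\ell$ wasted pushes in the window, a contradiction.
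\end{proof}

Let $u_1\to u_2\to\dots\to u_j\to u_1$ be a cycle of $\pi$, so that $j\le m$. A direct traveler \emph{departs} when it starts its first traversal, and \emph{arrives} when it completes its last. At least $N-\Delta\ge N/2$ direct travelers depart from $u_1$. Fix a window in which $\Omega(N/m^7)=\Omega(m^3\ell)$ of them depart, and let $D_i$ be the number of direct travelers that depart from $u_i$ in this window. Since $Z=O(m\ell)$ and $m$ is large,
\[
D_1>m(Z+\ell).
\]

By \eqref{eq:deadend}, a direct traveler that has departed but not arrived is outside every room. At most $Z$ travelers are in this state when the window ends. So at least $D_i-Z$ direct travelers make the whole trip from $u_i$ to $\pi(u_i)$ within the window.

For $i<j$, each of these travelers arrives by a different push into $u_{i+1}$. Pushes into and out of a box alternate, because they are the occasions on which the hole leaves and enters it. So the window has at least $D_i-Z-1$ pushes out of $u_{i+1}$, and at most $\ell-1$ of them are wasted. By \eqref{eq:deadend} again, a useful push out of a room is a departure from that room. Therefore
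\[
D_{i+1}\ge D_i-Z-\ell .
\]

It follows that $D_i>Z$ for every $i\le j$. Thus, for every $i$, some direct traveler makes the whole trip from $u_i$ to $\pi(u_i)$ within the window. Let $P_{u_i}$ be the shortest path that it follows. By Lemma~\ref{lem:window}, no two of these paths traverse an edge in opposite directions. Doing this for every cycle of $\pi$, each with its own window, gives the required routing.

\section{Conclusion}

Section~\ref{sec:upper} shows that $\gamma(B)\le k$ if $\Phi$ is true, and Section~\ref{sec:lower} shows that $\gamma(B)>k+N\ell/m^4$ if $\Phi$ is false. Since $N^\varepsilon\ge m^{18}$ and $|B|\le2mN$, the gap is
\[
N\ell/m^4=N^2/m^{14}\ge 4m^2N^{2-\varepsilon}\ge|B|^{2-\varepsilon}.
\]
Together with Section~\ref{sec:poly}, this proves Theorem~\ref{thm:main}.

The problem remains $\Pi_2^p$-complete if the worst case is measured from one prescribed solved configuration. Any configuration becomes the prescribed one after moving the hole fewer than $|B|$ steps and renaming the squares. So the two definitions differ by less than $|B|$, and the case $\varepsilon=1$ applies.

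The theorem also limits how God's number can be established. Unless $\mathrm{NP}=\mathrm{coNP}$, no system of short, efficiently checkable proofs gives the exact lower bound on $\gamma(B)$ for all boards with obstacles, and none gives the exact upper bound. This applies in particular to efficiently checkable potential arguments, such as the one mentioned at the end of \cite{DR}.

Our boards enclose many separate obstacles, and our gap is only an inverse polynomial fraction of $\gamma(B)$. We leave open whether the problem is hard on simply connected boards, and whether $\gamma(B)$ has a polynomial-time approximation scheme.

\end{document}
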